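\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Example}[Theorem]{Example}
\newtheorem{Remark}[Theorem]{Remark}
\newcommand{\Bx}{\mathbf{x}}
\newcommand{\Bz}{\mathbf{z}}
\newcommand{\Bone}{\mathbf{1}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\Gc}{\mathcal{G}}

\title{A short proof of the Markov basis theorem for\\
two-way change-point models of\\
ladder determinantal tables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A conditional test for a contingency table can be run by Markov chain
Monte Carlo once a Markov basis of the model is known. For two-way
change-point models of ladder determinantal tables, Aoki and Hibi
(2017, {\it J. Algebr. Stat.}) showed that the square-free moves of
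degree $2$ form the unique minimal Markov basis. They obtained this from
a quadratic Gr\"obner basis attached to a planar distributive lattice
and a poset ideal. We give a short, self-contained proof of both results
in full generality. The proof reads off a nonzero cell of a table in
normal form from its sufficient statistic, and then uses induction.
\end{abstract}

\section{Introduction}
A conditional test of a log-linear model compares the observed
contingency table with the other tables having the same sufficient
statistic. A {\it Markov basis} is a set of moves with which a random
walk can reach all of these tables. The notion is due to Diaconis and
Sturmfels (\cite{DS}), who identified Markov bases with binomial
generating sets of toric ideals. See \cite{AHT} for an account of the
subject.

For a complete two-way table with fixed row and column sums, moves on
$2\times 2$ subtables suffice. This can fail when there are structural
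zeros (\cite{AT}), or when the sum over a subtable is also fixed
(\cite{HTY}). Aoki and Hibi (\cite{AH}) proved that it remains true with
both constraints present, provided that the cells form a ladder and the
subtable is a poset ideal. This covers the two-way change-point model of
Hirotsu (\cite{Hirotsu}).

We know of two earlier routes to this theorem. The proof in \cite{AH}
compares two standard monomials. It distinguishes cases according to
where the joins and meets of their factors lie, and uses the
straightening law of \cite{Hibi} twice, first to exclude mixed cases and
then to reduce to monomials whose factors all lie on one side of the
subtable's boundary. The other route is to restrict to the ladder the
Gr\"obner basis found by Ohsugi and Hibi (\cite{OH}) for complete tables.
Their proof starts from the generation theorem of Hara, Takemura and
Yoshida (\cite{HTY}), which takes a long analysis of sign patterns, and
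then checks Buchberger's criterion on six types of cubic binomials.

The purpose of this paper is to give a direct proof, which needs no
straightening law, generation theorem or $S$-polynomial. Two of its
ingredients occur in \cite{AH}. One is condition $(\sharp)$ there: in a
standard monomial, the cells inside the subtable lie below the cells
outside it in the partial order. The other is the corner argument at the
end of that proof, a form of the northwest corner rule for transportation
problems (cf.\ \cite{Hoffman}). What we add is that $(\sharp)$ already
determines the row and column sums of the inside and the outside
{\it separately}. A corner argument therefore applies at once to every
standard monomial, and the intervening case analysis disappears.

In Section 2, we fix the setting. In Section 3, we state the two
theorems, prove the one lemma on which they rest, and obtain the Markov
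basis. Section 4 illustrates the lemma on data, and Section 5 discusses
its scope. The routine passage from the lemma to the Gr\"obner basis is
in the Appendix.

\section{Preliminaries}
\subsection{Markov bases for subtable sum problems}
Let $\mathbb{N}=\{0,1,2,\ldots\}$. Fix a finite set
$L\subset\mathbb{N}^2$ of cells and a subset $B\subset L$. A {\it table}
is an array $\Bx=(x_{ij})\in\mathbb{N}^L$. Let $A$ be the linear map that
sends an array to its row sums, its column sums and its sum over $B$.
Then $A\Bx$ is a sufficient statistic for the model
\[
 \log p_{ij}=\lambda_i+\mu_j+\theta\,\Bone_B(i,j),\qquad (i,j)\in L,
\]
where $\Bone_B$ is the indicator function of $B$. The tables with a given
value of $A\Bx$ form a finite set, called a {\it fiber}. A {\it move} is
an array $\Bz\in\mathbb{Z}^L$ with $A\Bz=\mathbf{0}$.

\begin{Definition}[\cite{DS,AHT}]
A finite set $\Bc$ of moves is a {\it Markov basis} if any two tables of
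a fiber are joined, inside that fiber, by steps $\pm\Bz$ with
$\Bz\in\Bc$. It is the {\it unique minimal} Markov basis if it is minimal
under inclusion and every minimal Markov basis agrees with it up to the
signs of the moves.
\end{Definition}

Let $i_1<i_2$ and $j_1<j_2$, and suppose that
$\{i_1,i_2\}\times\{j_1,j_2\}\subset L$. We write $\Bz(i_1,i_2;j_1,j_2)$
for the array with entries
\[
\begin{array}{c|rr}
 & j_1 & j_2\\ \hline
 i_1 & 1 & -1\\
 i_2 & -1 & 1
\end{array}
\]
and zeros elsewhere. Those arrays of this form whose sum over $B$ is zero
are the {\it basic moves}. We denote their set by $\Bc^*$.

\subsection{Ladder determinantal tables and planar distributive lattices}
Order $\mathbb{N}^2$ componentwise, so that the meet $\wedge$ and the
join $\vee$ are the componentwise minimum and maximum. From now on we
assume only that
\begin{itemize}
\item $L$ is a {\it sublattice} of $\mathbb{N}^2$, i.e., it is closed
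under $\wedge$ and $\vee$;
\item $B$ is a {\it poset ideal} of $L$, i.e., if $\alpha\in B$,
$\beta\in L$ and $\beta\le\alpha$, then $\beta\in B$.
\end{itemize}
This includes both settings of \cite{AH}, as the following examples show.

\begin{Example}\label{ex:ladder}
The cells of a ladder determinantal table form a set
\[
 L=\{(i,j)\,:\,1\le i\le I,\ \ell_i\le j\le u_i\}
\]
with $(\ell_i)$ and $(u_i)$ nondecreasing. If $(i_1,j_2),(i_2,j_1)\in L$
with $i_1<i_2$ and $j_1<j_2$, then
$\ell_{i_1}\le\ell_{i_2}\le j_1<j_2\le u_{i_1}\le u_{i_2}$, so that
$(i_1,j_1),(i_2,j_2)\in L$. Hence $L$ is a sublattice, with or without
the inseparability condition $u_i\ge\ell_{i+1}$. The two-way change-point
model at $(i^*,j^*)$ is given by the poset ideal
$B=\{\alpha\in L:\alpha\le(i^*,j^*)\}$.
\end{Example}

\begin{Example}\label{ex:planar}
A planar distributive lattice in the sense of \cite{AH} is the lattice of
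poset ideals of a finite poset that is a disjoint union of two chains
$C_1$ and $C_2$. A poset ideal $\alpha$ meets each chain in an initial
segment. Hence $\alpha\mapsto(|\alpha\cap C_1|,|\alpha\cap C_2|)$ is
injective and takes $\cap,\cup$ to $\wedge,\vee$. It identifies the
lattice with a sublattice $L$ of $\mathbb{N}^2$.
\end{Example}

\section{Gr\"obner bases and Markov bases of two-way change-point models}
Let $K$ be a field and let $K[L]=K[z_\alpha:\alpha\in L]$ be a polynomial
ring. With further variables $\xi_i,\eta_j,s,t$, define a $K$-algebra
homomorphism $\pi$ on $K[L]$ by
\[
 \pi(z_{(i,j)})=
 \begin{cases}
 \xi_i\eta_j s, & (i,j)\in B,\\
 \xi_i\eta_j t, & (i,j)\in L\setminus B.
 \end{cases}
\]
Its kernel is the toric ideal $I_{(L;B)}$. We identify a table $\Bx$ with
the monomial $\prod_\alpha z_\alpha^{x_\alpha}$. Two tables then lie in
the same fiber if and only if they have the same image under $\pi$.
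(In the setting of Example \ref{ex:planar}, \cite{AH} has no variables of
index $0$. Putting $\xi_0=\eta_0=1$ does not change the kernel, since
their exponents in the image of a monomial are determined by the other
exponents.)

Call a pair $\{\alpha,\beta\}\subset L$ {\it admissible} if $\alpha$ and
$\beta$ are incomparable and one of the following holds:
\begin{enumerate}
\item[(a)] exactly one of $\alpha,\beta$ lies in $B$;
\item[(b)] $\alpha\wedge\beta\notin B$;
\item[(c)] $\alpha\vee\beta\in B$.
\end{enumerate}
These pairs form the set $\mathcal{A}$ of \cite{AH}. Since $B$ is a poset
ideal, (a), (b) and (c) say that the two sums
$\Bone_B(\alpha)+\Bone_B(\beta)$ and
$\Bone_B(\alpha\wedge\beta)+\Bone_B(\alpha\vee\beta)$ are both $1$, both
$0$ and both $2$, respectively. Therefore
\[
 \Gc=\{z_\alpha z_\beta-z_{\alpha\wedge\beta}z_{\alpha\vee\beta}\,:\,
 \{\alpha,\beta\}\text{ is admissible}\}
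\]
is contained in $I_{(L;B)}$, and $\Bz(i_1,i_2;j_1,j_2)\in\Bc^*$ if and
only if $\{(i_1,j_2),(i_2,j_1)\}$ is admissible.

Order the variables in any way such that $z_\alpha<z_\beta$ whenever
$\alpha<\beta$, and let $<_{\rm rev}$ be the resulting reverse
lexicographic order. The results to be proved are the following.

\begin{Theorem}[{\cite[Theorem 3.4]{AH}}]\label{thm:GB}
The reduced Gr\"obner basis of $I_{(L;B)}$ for $<_{\rm rev}$ is $\Gc$.
\end{Theorem}

\begin{Theorem}[{\cite[Theorem 3.5]{AH}}]\label{thm:MB}
The set $\Bc^*$ is the unique minimal Markov basis for $A$. In particular,
this holds for every two-way change-point model of a ladder determinantal
table.
\end{Theorem}

Call a monomial, or the corresponding table, {\it standard} if it is not
divisible by $z_\alpha z_\beta$ for any admissible pair
$\{\alpha,\beta\}$. Both theorems follow from the next lemma.

\begin{Lemma}\label{lem:key}
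A standard monomial $u$ is determined by $\pi(u)$.
\end{Lemma}

\begin{proof}
Divisors of standard monomials are standard. By induction on the degree,
it is thus enough to find, from $\pi(u)$ alone, one variable dividing
$u\ne1$. Write
\[
 u=z_{\alpha_1}\cdots z_{\alpha_p}\,z_{\beta_1}\cdots z_{\beta_q},
 \qquad \alpha_k\in B,\quad \beta_l\in L\setminus B.
\]
The image $\pi(u)$ records $p$, $q$ and the multisets of row indices and
of column indices of these $p+q$ cells.

Suppose $q>0$. By (a), each $\alpha_k$ is comparable with each $\beta_l$,
and then $\alpha_k<\beta_l$ because $B$ is a poset ideal. So {\it the
cells $\beta_l$ carry the $q$ largest row indices and the $q$ largest
column indices}, counted with multiplicity. Hence $\pi(u)$ determines the
set $R$ of their rows, the set $C$ of their columns, and the set
\[
 W=(R\times C)\cap(L\setminus B),
\]
which contains every $\beta_l$. Let $(i,j)$ be any minimal element of
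$W$. Among the $\beta_l$ there are cells $(i,j')$ and $(i',j)$, and
minimality gives $j'\ge j$ and $i'\ge i$. If both inequalities were
strict, these two cells would be incomparable with meet $(i,j)\notin B$,
and would form an admissible pair by (b). So one of them is $(i,j)$, and
$z_{(i,j)}$ divides $u$.

If $q=0$, let $R$ and $C$ be the sets of all row and column indices
occurring in $\pi(u)$, and let $(i,j)$ be any maximal element of
$(R\times C)\cap B$. Among the $\alpha_k$ there are cells $(i,j')$ and
$(i',j)$, now with $j'\le j$ and $i'\le i$. By (c) the inequalities are
not both strict, so again $z_{(i,j)}$ divides $u$.
\end{proof}

Theorem \ref{thm:GB} follows by the division algorithm; see the Appendix.
Theorem \ref{thm:MB} needs no algebra.

\begin{proof}[Proof of Theorem \ref{thm:MB}]
A table that is not standard is positive at both cells of an admissible
pair $\{(i_1,j_2),(i_2,j_1)\}$, where $i_1<i_2$ and $j_1<j_2$. Adding
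$\Bz(i_1,i_2;j_1,j_2)\in\Bc^*$ keeps it in its fiber and increases
$\sum ij\,x_{ij}$ by $(i_2-i_1)(j_2-j_1)>0$. As the fiber is finite,
repeating this step leads to a standard table. By Lemma \ref{lem:key},
the fiber has only one standard table. Hence $\Bc^*$ is a Markov basis.

The positive and negative parts of $\Bz(i_1,i_2;j_1,j_2)\in\Bc^*$ are the
only tables with sum $1$ in rows $i_1,i_2$ and columns $j_1,j_2$ and sum
$0$ in all other rows and columns. They therefore make up a whole fiber,
and every Markov basis contains this move up to sign. This proves
minimality and uniqueness.
\end{proof}

\section{Example}
The proof of Lemma \ref{lem:key} computes the standard table of any
nonempty fiber. Consider the hydra data of \cite[Table 4.4-13]{BFH} with
the change point $(4,2)$, as analyzed in \cite[Section 4]{AH}. The data
are on the left of Table \ref{tbl:hydra}. The row sums are
$(4,4,25,48,63,66,54)$ and the column sums are $(51,39,47,67,46,13,1)$.
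There are $p=71$ counts in $B$ and $q=193$ outside it.

\begin{table}[htbp]
\caption{The hydra data (left) and the standard table of their fiber
(right). Entries in $B$ are bold, and structural zeros are blank.}
\label{tbl:hydra}
\[
\begin{array}{|rrrrrrr|}\hline
\mathbf{4}&&&&&&\\
\mathbf{4}&\mathbf{0}&&&&&\\
\mathbf{19}&\mathbf{5}&1&&&&\\
\mathbf{24}&\mathbf{15}&4&5&&&\\
&19&18&18&8&&\\
&&24&21&16&5&\\
&&&23&22&8&1\\ \hline
\end{array}
\qquad
\begin{array}{|rrrrrrr|}\hline
\mathbf{4}&&&&&&\\
\mathbf{4}&\mathbf{0}&&&&&\\
\mathbf{25}&\mathbf{0}&0&&&&\\
\mathbf{18}&\mathbf{20}&10&0&&&\\
&19&37&7&0&&\\
&&0&60&6&0&\\
&&&0&40&13&1\\ \hline
\end{array}
\]
\end{table}

In the standard table, the part outside $B$ takes the $193$ largest row
and column indices. Its sums are thus $(10,63,66,54)$ in rows
$4,\ldots,7$ and $(19,47,67,46,13,1)$ in columns $2,\ldots,7$. The
minimal elements of $W$ are $(4,3)$ and $(5,2)$. Choosing each of them
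until its row or column is used up gives the entries $10$ and $19$. The
next minimal cell is $(5,3)$, and so on. When $q$ has dropped to $0$, we
fill $B$ starting from its maximal cell $(4,2)$. The result is on the
right of Table \ref{tbl:hydra}. Its support is not a chain: $(4,3)$ and
$(5,2)$ are incomparable, but they do not form an admissible pair.

\section{Discussion}
When $L$ is a full rectangle, its poset ideals are, up to permutations of
rows and columns, the {\it triangular} subtables of \cite{HTY}. As
observed in \cite{OH}, a $2\times2$ block diagonal subtable gives the
same toric ideal as its upper left block, which is triangular. Hence
Lemma \ref{lem:key} also gives short proofs of the sufficiency half of
\cite[Theorem 1]{HTY} and of the existence of the quadratic Gr\"obner
bases in \cite{OH}.

The proof uses that there are only two indices when it recovers $(i,j)$
as the meet or join of two cells of $u$. This restriction cannot be
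dropped. For $L=\{0,1\}^3$ and $B=\{(0,0,0)\}$, the monomials
$z_{(1,0,0)}z_{(0,1,1)}$ and $z_{(0,1,0)}z_{(1,0,1)}$ are both standard,
yet they have the same one-way margins and the same sum over $B$.

Finally, we have treated a single subtable. For complete tables with
several nested rectangular subtables, Markov bases and quadratic
Gr\"obner bases are given by Ogawa and Takemura (\cite{OT}).

\appendix
\section{Proof of Theorem \ref{thm:GB}}
The deduction is the usual one (cf.\ \cite[Lemma 1.1]{AHH}), and we
include it for completeness.

\begin{proof}
In $z_\alpha z_\beta-z_{\alpha\wedge\beta}z_{\alpha\vee\beta}\in\Gc$ the
smallest variable is $z_{\alpha\wedge\beta}$, so the initial monomial is
$z_\alpha z_\beta$. The remainder of any $f\in I_{(L;B)}$ on division by
$\Gc$ is therefore a linear combination of standard monomials, and it
lies in $I_{(L;B)}$. By Lemma \ref{lem:key}, $\pi$ sends distinct
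standard monomials to distinct monomials, so the remainder is $0$. Thus
$\Gc$ is a Gr\"obner basis. It is reduced because its elements are monic,
their initial monomials are distinct and of degree $2$, and each
$z_{\alpha\wedge\beta}z_{\alpha\vee\beta}$ is standard, its two cells
being comparable.
\end{proof}

\end{document}
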